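# Collapse of mollified dual ascent on finite samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density estimator of Tabak and Vanden-Eijnden composes random rotations with mollified one-dimensional maps, whose length-scale is meant to prevent over-resolution. We show that no length-scale does so in the long run. Consider their algorithm with a fixed step size that keeps the maps invertible, and any analytic mollifier with a finite logarithmic moment. For every finite sample, in every dimension, the $L^1$ distance from the estimate to any given density tends in probability to its maximal value 2. In one dimension, the time-averaged limit laws of the estimate are carried by purely atomic measures on the extended line. Both results extend to analytic schemes with a finite-dimensional, tight state and a nondegenerate nonlinear step. For the original mollifier and steps satisfying a sufficient-ascent condition, we also show that the log-likelihood of $m$ observations grows linearly, at a rate at least an inverse polynomial in $m$. This bound is uniform over transition zones containing between $1$ and $m$ points.

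**Key words.** Density estimation, normalizing flows, overfitting, random diffeomorphisms, equal-weight quadrature.

**AMS subject classifications.** 62G07, 37H12, 60J05, 65D32.

## 1. Introduction and problem setting

A flexible density estimator must be kept from fitting the accidents of its sample. One can stop the fitting early, or one can allow only smooth corrections. The second option is attractive, because it promises a resolution that the user sets in advance. This paper asks whether that promise survives when the corrections are composed.

Given observations $x^1,\dots,x^m\in\mathbb R^n$, the dual ascent procedure of Tabak and Vanden-Eijnden [1] builds diffeomorphisms $\phi_k$ that move the particles $z^j=\phi_k(x^j)$ toward the standard Gaussian density $\mu$. The estimate after $k$ steps and its log-likelihood are

$$\tilde\rho_k(x)=|\det D\phi_k(x)|\,\mu(\phi_k(x)),\qquad L_k=\frac1m\sum_{j=1}^m\log\tilde\rho_k(x^j).\tag{1.1}$$

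Each step is a random rotation followed by a smoothed hinge in each coordinate, and is computed from the current particles alone. The convergence analysis in [1] concerns infinitely many observations, for which ascent decreases the Kullback-Leibler divergence $D_{KL}(\rho,\tilde\rho_k)$ from the true density $\rho$. For finite samples, the risk of overfitting is recognized, and the width of the hinges is proposed as the regularization [1, section 6.2].

Related constructions include Gaussianization [2, 3] and the estimators of [4]. Their theory has mostly dealt with approximation and convergence at the population level [2, 5]. Draxler et al. [6] bound from below the number of steps needed for Gaussian data. They also describe overfitting caused by learned rotations, which random rotations avoid. We know of no earlier result on the long-time behavior of the algorithm of [1] on a fixed sample.

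We prove three results.

- With an admissible mollifier and step rule (section 2.1), including those of [1] when $\Delta t\le\delta$, one has $\|\tilde\rho_k-\rho\|_1\to2$ and $D_{KL}(\rho,\tilde\rho_k)\to\infty$ in probability. This holds for every sample and every density $\rho$ (Theorem 4.1).
- Under the same assumptions, in one dimension, the estimate at a typical late step is weakly close to a sum of delta-functions on $[-\infty,\infty]$ (Theorem 5.1).
- With the mollifier of [1], tuned to any number of points between $1$ and $m$, and with steps that ascend sufficiently, $L_k$ grows at least at a rate inverse polynomial in $m$ per unit of time (Theorem 6.1). Here the step size may decrease.

The first two results do not use the fact that the likelihood increases. They follow from a shortage of memory. The particles hold $mn$ numbers, while a composition of $mn+1$ random hinges has more degrees of freedom than that. Some of the distortion therefore leaves no trace on the particles, and cannot be corrected later.

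That random diffeomorphisms without a common invariant measure contract volume goes back to Furstenberg [7] and Baxendale [8]. There are versions for driving by finite Markov chains [9] and for independent, non-identically distributed maps [10]. We borrow from this theory the averaging of square roots of densities, and the extraction of a measure with a deterministic image [7, 10, 11]. Those theorems do not apply directly, because our maps are chosen by feedback from a continuous state, and that state does determine a transported measure, namely the empirical one. The last step in the proof of the third result adapts the moment obstruction to equal-weight quadrature, due to Bernstein and developed by Peled [12].

Section 2 describes the algorithm and establishes the two properties of it that we need. Section 3 compares what the map and the state remember. Sections 4, 5 and 6 prove the three results in turn.

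## 2. The algorithm

**2.1. Maps and step rules.** Given a mollifier $\epsilon:\mathbb R\to(0,\infty)$, a knot $t$ and parameters $\alpha=(\gamma,\sigma,\varphi_0)$ with $|\alpha|<1$, set

$$\varphi(x)=(1-\sigma)x+\varphi_0+\gamma\,h_t\big((1-\sigma)x\big),\qquad h_t(x)=\sqrt{\epsilon(t)^2+(x-t)^2}.\tag{2.1}$$

This is an increasing analytic diffeomorphism of $\mathbb R$, with slope between $(1-\sigma)(1-|\gamma|)$ and $(1-\sigma)(1+|\gamma|)$.

Starting from $\phi_0=\mathrm{id}$, each step applies an orthogonal matrix $U$ and then one map (2.1) to each coordinate. The matrices are independent, with a common law whose support contains the identity, such as the Haar measure. The knots are standard normal, independent of each other and of the matrices. The sample is fixed, and all probabilities refer to these choices.

Let $s=(s_1,\dots,s_m)$ be the values of one coordinate of the rotated particles; we call it a *row*. Write

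$$M=\frac1m\sum_j s_j^2,\qquad \ell(f)=\frac1m\sum_j\big(f'(s_j)-s_jf(s_j)\big).$$

The row contributes the gain $\frac1m\sum_j[\log\varphi'(s_j)-\varphi(s_j)^2/2+s_j^2/2]$ to $L_k-L_{k-1}$. The gradient of this gain at $\alpha=0$ is

$$a(s,t)=\big(\ell(h_t),\,-\ell(x),\,\ell(1)\big),\qquad -\ell(x)=M-1.$$

A gradient rule takes $\alpha=\tau(s,t)\,a(s,t)$. We call the mollifier and the rule *admissible* if:

1. $\epsilon$ is real-analytic and $\mathbb E\log(1+\epsilon(t))<\infty$;
2. $\tau$ is positive and real-analytic, and $\tau|a|<1$;
3. there is $c_0\in(0,1)$ such that $\sigma\ge c_0$ whenever $M\ge2$ and $|t|\le1$.

The choices in [1, (6.2) and (6.4)] are

$$\epsilon(t)=\epsilon_0e^{t^2/2},\qquad \tau=\frac{\Delta t}{\sqrt{1+\delta^2|a|^2}}.\tag{2.2}$$

They are admissible for all $\epsilon_0>0$ and $0<\Delta t\le\delta$. For the third condition, note that $|a|$ is at most a constant times $M$ when $M\ge2$ and $|t|\le1$.

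As printed in [1], $\epsilon_0=\sqrt{2\pi}\,n_p$. For $n_p$ to count the points in the transition zone, as described there, one should take $\epsilon_0=\sqrt{2\pi}\,n_p/m$. We keep $\epsilon_0$ arbitrary, which covers both readings.

**2.2. The particles remain confined.**

**Lemma 2.1.** *For an admissible algorithm, the laws of the particle configurations are tight.*

*Proof.* Let $r=\sqrt M$, let $r'$ be its value after the map, and put $w=|t|+\epsilon(t)$. Since $h_t(x)\le|x|+w$,

$$r'\le(1-\sigma)(1+|\gamma|)\,r+1+w,\qquad |\ell(h_t)|\le(M-1)+2+wr.$$

If $M<2$, then $r'\le7+w$. If $M\ge2$, then $0<\sigma=\tau(M-1)<1$. Hence $\tau\le2/r^2$ and $|\gamma|\le\sigma+2(2+wr)/r^2$, which gives $r'\le(1-\sigma^2)r+4+3w$.

The root mean square $\bar r_k$ of the particle norms is unchanged by rotations. By Minkowski's inequality,

$$\bar r_k\le\theta_k\bar r_{k-1}+e_k .$$

Here $e_k$ is the sum of $7(1+w)$ over the $n$ knots of step $k$. The factor $\theta_k$ is $1-c_0^2$ if all those knots lie in $[-1,1]$, and $1$ otherwise.

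The pairs $(\theta_k,e_k)$ are independent and identically distributed. Reversing their order shows that $\bar r_k$ is stochastically dominated by $\bar r_0+\sum_{j\ge1}\theta_1\cdots\theta_{j-1}e_j$. This series converges almost surely, because $\mathbb E\log\theta_1<0$ and $\mathbb E\log e_1<\infty$. ∎

**2.3. The hinge is never switched off.** We now treat the width as an independent variable $y>0$, and set

$$H(x;t,y)=\sqrt{y^2+(x-t)^2},\qquad b(t,y)=\ell\big(H(\cdot\,;t,y)\big),\qquad R=\sqrt{t^2+y^2}.$$

Since $H_{tt}+H_{yy}=1/H=H_y/y$, both $b$ and $R$ solve

$$b_{tt}+b_{yy}-\frac1y\,b_y=0.\tag{2.3}$$

This is the equation of the Stokes stream function [13]. It obeys the maximum principle on bounded subdomains of $\Omega=\{(t,y):y>\epsilon(t)\}$, and the numbers $\ell(h_t)$ are the values of $b$ on $\partial\Omega$.

For $|x|\le R/2$ we have $0\le H_{xx}\le1/H\le2/R$. Taylor's formula at $x=0$ then gives, for $R\ge2\max_j|s_j|$,

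$$\Big|\,b-\ell(1)R+\ell(x)\frac tR\,\Big|\le\frac1{mR}\sum_j\big(2|s_j|+|s_j|^3\big).\tag{2.4}$$

**Lemma 2.2.** *For every row and every positive continuous mollifier, $t\mapsto\ell(h_t)$ is not identically zero.*

*Proof.* Suppose that $b=0$ on $\partial\Omega$. By (2.4), $\ell(1)=0$, and $\ell(x)\,t/R\to0$ at both ends of $\partial\Omega$. The ratio $|t|/R$ decreases with $y$, and tends to zero when $y\to\infty$ with $t$ bounded. Hence $\ell(x)\,t/R$ tends to zero at infinity throughout $\Omega$, and so does $b$.

By the maximum principle, $b=0$ in $\Omega$. By analyticity, $b=0$ for all $y>0$. Letting $y\downarrow0$ gives

$$\sum_j\big(\operatorname{sgn}(s_j-t)-s_j|s_j-t|\big)=0\qquad\text{for } t\notin\{s_1,\dots,s_m\}.$$

This is impossible, since the left side jumps at each $s_j$. ∎

## 3. Schemes with finite memory

The next three sections apply to a larger class of procedures. A *finite-memory scheme* has a state $\xi_k\in\mathbb R^d$, with $\xi_0$ given, and draws rotations and knots as above. Its mollifier is positive and real-analytic. The parameters $\alpha$ of each step, with $|\alpha|<1$, and the next state are real-analytic functions of the current state, the rotation and the knots. We require two properties.

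- **(T)** The laws of the $\xi_k$ are tight.
- **(N)** In every state, when $U$ is the identity and the other knots are zero, the amplitude $\gamma$ of the first coordinate is not identically zero as a function of its knot.

By Lemmas 2.1 and 2.2, every admissible algorithm is such a scheme, with the particles as state and $d=mn$. The definition leaves room for other objectives, penalties and auxiliary variables, provided (T) and (N) hold.

Consider a block of $N=d+1$ steps. Let $\mathbf t=(t_1,\dots,t_N)$ be the knots of the first coordinate. Let $p$ collect the initial state, the rotations and all other knots. The block produces a diffeomorphism $\Phi_{p,\mathbf t}$ of $\mathbb R^n$ and a final state $G(p,\mathbf t)$.

Fix a state $\xi^*$. Let $p^*$ consist of $\xi^*$, identity rotations, and zeros for the other knots. The first component of $\Phi_{p^*,\mathbf t}(x)$ is then $f_{\mathbf t}(x_1)$, where

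$$f_{\mathbf t}=\varphi_N\circ\cdots\circ\varphi_1,$$

and the parameters of $\varphi_k$ are analytic functions of $t_1,\dots,t_k$.

**3.1. The map remembers its knots.**

**Lemma 3.1.** *There is an open cube $T\subset\mathbb R^N$, with center $\mathbf t^*$, on which $\mathbf t\mapsto f_{\mathbf t}$ is injective.*

*Proof.* We recover the knots from complex singularities. Put

$$\zeta_k=\frac{t_k+i\epsilon(t_k)}{1-\sigma_k},\qquad D_k=\{x\in\mathbb C:|x|\le|\zeta_k|\}.$$

The map $\varphi_k$ is holomorphic in the plane cut along the vertical rays that lead from $\zeta_k$ and $\bar\zeta_k$ away from the real axis. These cuts meet $D_k$ only at their endpoints. On $D_k$ the map is continuous, and $|\varphi_k|\le7|\zeta_k|+1$.

A zero of $\varphi_k'$ would satisfy $(1-\sigma_k)x-t_k=\pm i\epsilon(t_k)/\sqrt{1-\gamma_k^2}$, so there is none off the cuts. If $\gamma_k\ne0$, then $|\varphi_k'|\to\infty$ at $\zeta_k$ and $\bar\zeta_k$.

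Choose $t_1^*,\dots,t_N^*$ successively so that

$$\gamma_k\neq0,\qquad \partial\zeta_k/\partial t_k\ne0,\qquad |\zeta_k|>7|\zeta_{k-1}|+1,$$

the last condition being imposed for $k\ge2$. It holds for large $t_k$, since $|\zeta_k|\ge|t_k|/2$. The first two conditions exclude only discrete sets of $t_k$, by (N) and because $\zeta_k$ is analytic and nonconstant. All three persist on a small cube $T$. After shrinking $T$, we may also assume that $\zeta_k$ is injective in $t_k$ when the earlier knots are fixed.

For $\mathbf t\in T$, each $\varphi_{k-1}$ maps $D_{k-1}$ into the interior of $D_k$. Hence $\varphi_N\circ\cdots\circ\varphi_j$ is holomorphic near every point of $D_j$ except $\zeta_j$ and $\bar\zeta_j$, where its derivative is unbounded. Its Taylor series at the origin therefore determines $\zeta_j$.

Now suppose that $f_{\mathbf t}=f_{\mathbf t'}$, with $\mathbf t,\mathbf t'\in T$, and that $t_i=t_i'$ for $i<j$. The first $j-1$ factors agree and can be cancelled. Thus $\zeta_j$ takes the same value at $\mathbf t$ and $\mathbf t'$, and $t_j=t_j'$. By induction, $\mathbf t=\mathbf t'$. ∎

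**3.2. The state forgets them.** Since $N>d$, different knots can lead to the same final state. We need this uniformly in $p$, although the rank of $\partial_{\mathbf t}G$ may change with $p$, as it can when particles merge. The tool is the Bautin ideal argument, as in [14].

**Lemma 3.2.** *There are a closed ball $B\subset T$, a neighborhood $P$ of $p^*$ and $c_1>0$ with the following property. For each $p\in P$ there are a ball $B_p\subset B$ of volume at least $c_1$ and a diffeomorphism $S_p$ of $B_p$ into $B$ such that, on $B_p$,*

$$G(p,S_p\mathbf t)=G(p,\mathbf t),\qquad |S_p\mathbf t-\mathbf t|\ge c_1,\qquad \det DS_p\ge\tfrac12 .$$

*Proof.* Use analytic coordinates centered at $(p^*,\mathbf t^*)$, and let $g=\sum_\beta g_\beta(p)\mathbf t^\beta$ be a convergent power series. Rings of convergent power series are Noetherian. So, for some $q$, the $g_\beta$ with $|\beta|\le q$ generate the ideal of all the $g_\beta$.

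Every term of $g$ with $|\beta|>q$ then lies in the ideal generated by the products $g_{\beta'}\mathbf t^{\beta''}$ with $|\beta'|\le q$ and $|\beta''|=q+1$. By Krull's intersection theorem, ideals of a Noetherian local ring are closed in the topology given by the powers of the maximal ideal. The sum of these terms therefore lies in the same ideal, and

$$g(p,\mathbf t)=\sum_{|\beta|\le q}g_\beta(p)\big(\mathbf t^\beta+r_\beta(p,\mathbf t)\big),$$

with $r_\beta$ analytic and vanishing to order $q+1$ in $\mathbf t$.

Substitute $\mathbf t=\varrho u$, with $|u|\le1$. The terms become $g_\beta(p)\varrho^{|\beta|}(u^\beta+O(\varrho))$, where the error is measured in $C^1$ and is uniform in small $p$. All norms on polynomials of degree at most $q$ are equivalent. So, for each sufficiently small ball $B$ about $\mathbf t^*$, there is $C_B$ such that

$$\|g(p,\cdot)\|_{C^1(B)}\le C_B\max_{\frac12B}|g(p,\cdot)|\qquad\text{for all } p \text{ near } p^*.\tag{3.1}$$

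Choose $B$ and $P$ so that (3.1) holds for all the minors of $\partial_{\mathbf t}G$. Given $p\in P$, let $r\le d$ be the largest rank of $\partial_{\mathbf t}G(p,\cdot)$ on $B$. If $r=0$, let $V$ be a constant unit vector field. Otherwise, select $r$ rows and $r+1$ columns containing an $r\times r$ minor that is not identically zero on $B$. Let $V$ have the signed $r\times r$ minors of this submatrix in the selected positions, and zeros elsewhere.

In both cases $V\not\equiv0$ and $(\partial_{\mathbf t}G)V=0$. In the second case this is because each entry of the product is a determinant of order $r+1$ formed from rows of $\partial_{\mathbf t}G$.

Multiply $V$ by a constant so that $\max_{\frac12B}|V|=1$. By (3.1), its $C^1(B)$ norm is then bounded independently of $p$. Take for $B_p$ a ball of small fixed radius about a point where this maximum is attained, and for $S_p$ the flow of $V$ over a short fixed time. ∎

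## 4. Collapse of the estimate

**Theorem 4.1.** *For every finite-memory scheme, every initial state and every probability density $\rho$ on $\mathbb R^n$,*

$$\lim_{k\to\infty}\mathbb E\int\sqrt{\rho\,\tilde\rho_k}\,dx=0.\tag{4.1}$$

*Consequently $\|\tilde\rho_k-\rho\|_1\to2$ and $D_{KL}(\rho,\tilde\rho_k)\to\infty$ in probability. In particular, this holds for every admissible algorithm and every sample.*

The consequences follow from the inequalities $\|\tilde\rho_k-\rho\|_1\ge2-2\int\sqrt{\rho\tilde\rho_k}$ and $D_{KL}(\rho,\tilde\rho_k)\ge-2\log\int\sqrt{\rho\tilde\rho_k}$.

To prove (4.1), let a diffeomorphism $\Phi$ act on $L^2(\mathbb R^n)$ by

$$\mathcal U_\Phi\psi=(\psi\circ\Phi^{-1})\,|\det D\Phi^{-1}|^{1/2}.$$

This operator is unitary, and $(\mathcal U_\Phi\psi)^2dx$ is the image of $\psi^2dx$ under $\Phi$. We first show that the final state of a block cannot predict the block's action on any function that overlaps $\sqrt\mu$.

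**Lemma 4.2.** *Let $K\subset\mathbb R^d$ be compact and $\beta>0$. There is $c>0$ such that, for a block started at any $\xi\in K$, with map $\Phi$ and final state $\xi'$,*

$$\mathbb E\,\|\mathcal U_\Phi\psi-\Psi(\xi')\|^2\ge c$$

*whenever $\|\psi\|\le1$, $\langle\psi,\sqrt\mu\rangle\ge\beta$, and $\Psi:\mathbb R^d\to L^2$ is measurable.*

*Proof.* By compactness, it is enough to treat $\xi$ near a given $\xi^*$. Use the objects of section 3, and write $\mathcal U_{p,\mathbf t}$ for the operator of $\Phi_{p,\mathbf t}$. We claim that, after shrinking $P$, there is $c_2>0$ such that

$$\|\mathcal U_{p,\mathbf t}\psi-\mathcal U_{p,\mathbf t'}\psi\|^2\ge c_2\tag{4.2}$$

for all $p\in P$, all $\mathbf t,\mathbf t'\in B$ with $|\mathbf t-\mathbf t'|\ge c_1$, and all $\psi$ as in the statement.

Otherwise, the left side tends to zero along a sequence with $p_i\to p^*$, $\mathbf t_i\to\mathbf t$ and $\mathbf t_i'\to\mathbf t'\ne\mathbf t$. We may assume that $\psi_i^2dx$ converges vaguely to a finite measure $\nu$. The two images of $\psi_i^2dx$ approach each other in total variation. The maps involved are uniformly bi-Lipschitz and converge locally uniformly. Testing against continuous functions of compact support, we find that $\nu$ has the same image under $\Phi_{p^*,\mathbf t}$ and $\Phi_{p^*,\mathbf t'}$.

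The first marginal of $\nu$ is therefore invariant under $f_{\mathbf t'}^{-1}\circ f_{\mathbf t}$. By Lemma 3.1, this increasing analytic diffeomorphism is not the identity, so its fixed points are isolated. Every other point has a neighborhood whose iterates are disjoint, and which therefore has no mass. It follows that $\nu$ is carried by a closed countable union of hyperplanes.

Take a compact set $E$ that avoids these hyperplanes and satisfies $\mu(E^c)<\beta^2/4$. Then $\int_E\psi_i^2\to0$, and the Cauchy-Schwarz inequality gives $\limsup\langle\psi_i,\sqrt\mu\rangle\le\beta/2$. This contradiction proves (4.2).

Now fix $p\in P$, and put $D(\mathbf t)=\|\mathcal U_{p,\mathbf t}\psi-\Psi(G(p,\mathbf t))\|^2$. Since $G(p,\cdot)$ agrees at $\mathbf t$ and $S_p\mathbf t$, (4.2) yields $c_2\le2D(\mathbf t)+2D(S_p\mathbf t)$ on $B_p$. Integrating and changing variables,

$$c_1c_2\le6\int_BD(\mathbf t)\,d\mathbf t .$$

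The density of $\mathbf t$ is bounded below on $B$. The rotations and the other knots are independent of $\mathbf t$. For $\xi$ near $\xi^*$, they place $p$ in $P$ with probability bounded below. Averaging over them completes the proof. ∎

*Proof of Theorem 4.1.* Let $\psi_k=\mathcal U_{\phi_k}\sqrt\rho$. By (1.1), $\mathcal U_{\phi_k}\sqrt{\tilde\rho_k}=\sqrt\mu$, so the integral in (4.1) equals $\langle\psi_k,\sqrt\mu\rangle$. Define

$$\Psi_k(\xi_k)=\mathbb E[\psi_k\mid\xi_k],\qquad A_k=\mathbb E\|\Psi_k(\xi_k)\|^2,$$

and note that $\|\Psi_k\|\le1$.

Let $\omega$ denote the random choices in steps $k+1,\dots,k+N$, and $\Phi$ the map of this block. Both $\Phi$ and $\xi_{k+N}$ are functions of $(\xi_k,\omega)$, and $\omega$ is independent of $(\xi_k,\psi_k)$. Hence

$$\mathbb E[\psi_{k+N}\mid\xi_k,\omega]=\mathcal U_\Phi\Psi_k(\xi_k),\qquad \Psi_{k+N}(\xi_{k+N})=\mathbb E\big[\mathcal U_\Phi\Psi_k(\xi_k)\mid\xi_{k+N}\big].$$

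By unitarity, the Pythagorean theorem, and Lemma 4.2 applied conditionally on $\xi_k$,

$$A_k-A_{k+N}=\mathbb E\|\mathcal U_\Phi\Psi_k(\xi_k)-\Psi_{k+N}(\xi_{k+N})\|^2\ge c\,\mathbb P\big(\xi_k\in K,\ \langle\Psi_k(\xi_k),\sqrt\mu\rangle\ge\beta\big).$$

The left sides sum to at most $N$, so these probabilities tend to zero. Thus

$$\limsup_k\mathbb E\langle\psi_k,\sqrt\mu\rangle=\limsup_k\mathbb E\langle\Psi_k(\xi_k),\sqrt\mu\rangle\le\beta+\sup_k\mathbb P(\xi_k\notin K).$$

By (T), the right side can be made arbitrarily small. ∎

## 5. The one-dimensional case

A large $L^1$ error could come from fine oscillations about a good estimate. In one dimension we can rule this out, because the collapse also occurs in the weak topology. Let $\mathcal P$ be the compact space of probability measures on $[-\infty,\infty]$, and let $\lambda_k=\tilde\rho_k\,dx\in\mathcal P$.

**Theorem 5.1.** *For a finite-memory scheme with $n=1$ and $U=1$, every limit point of $\frac1J\sum_{k<J}\operatorname{Law}(\lambda_k)$ as $J\to\infty$ is carried by the purely atomic measures.*

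*Proof.* Let $F$ be the normal distribution function. Represent $\lambda\in\mathcal P$ by the right-continuous nondecreasing function $Y(x)=F^{-1}(\lambda[-\infty,x])$, with values in $[-\infty,\infty]$. For $\lambda_k$ this function is $\phi_k$.

A step replaces $Y$ by $\varphi\circ Y$, which defines a Feller chain on $\mathbb R^d\times\mathcal P$. By (T) and the Krylov-Bogolyubov argument, each limit point in the statement is a marginal of a stationary law $\pi$. By ergodic decomposition, we may assume that $\pi$ is ergodic. Put

$$u(x)=\mathbb E_\pi\,\lambda[-\infty,x],\qquad X=\{x\in\mathbb R: u(x')>u(x)\text{ for all }x'>x\}.$$

Each real point outside $X$ lies in one of the countably many maximal intervals on which $u$ is constant. So if $X$ is countable, the mean of $\lambda$ is carried by a countable set, and almost every $\lambda$ is too. It remains to show that $X$ is countable.

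Start the scheme in state $\xi$, with a passive particle at $y\in[-\infty,\infty]$. Let $F_J(\xi,y)$ be the expected average of $F$ over the first $J$ positions of this particle. It is nondecreasing in $y$. By the mean ergodic theorem, $F_J(\xi,Y(x))\to u(x)$ in $L^2(\pi)$.

Let $Y,Y'$ be conditionally independent copies given $\xi$. The last two facts imply that

$$u(x)<u(x')\quad\Longrightarrow\quad Y(x)<Y'(x')\ \text{ almost surely}.\tag{5.1}$$

For $x\in X$, letting $x'\downarrow x$ gives $Y(x)\le Y'(x)$, and by symmetry the two are equal. Therefore $Y(x)=y_x(\xi)$ almost surely, for a measurable function $y_x$.

If $X$ were uncountable, it would contain points

$$x_-<x_0<x_1<\dots<x_\infty<x_+ .$$

By (5.1), the numbers $y_{x_i}(\xi)$, $i\ge0$, would almost surely form a bounded, strictly increasing real sequence. By stationarity, for almost every $\xi$ and Lebesgue-almost every $\mathbf t$,

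$$f_{\mathbf t}\big(y_{x_i}(\xi)\big)=y_{x_i}\big(G(\xi,\mathbf t)\big)\qquad\text{for all } i.$$

Fix such a $\xi$ and apply Lemma 3.2 with $p=p^*=\xi$. For almost every $\mathbf t\in B_p$, the identities hold at both $\mathbf t$ and $S_p\mathbf t$, with the same right sides. The analytic functions $f_{\mathbf t}$ and $f_{S_p\mathbf t}$ then agree on a set with an accumulation point, so they coincide. This contradicts Lemma 3.1. ∎

## 6. Growth of the log-likelihood

The preceding arguments give no time scale, and one might hope that wide hinges postpone overfitting for an exponentially long time. A uniform target on the circle suggests as much. There, for equally spaced particles and maps analytic in a strip of width $\epsilon$, the gradient is the error of the trapezoidal rule, which is exponentially small in $\epsilon m$. We now show that the Gaussian target admits no such configuration.

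**6.1. Sufficient ascent.** In this section $\epsilon(t)=\epsilon_0e^{t^2/2}$, and $C,c$ denote positive absolute constants. Set

$$Q=m+\epsilon_0^{-1}+e^{\epsilon_0^2},\qquad W=1+t^2+\epsilon(t)^2+\epsilon(t)^{-2},\qquad \Gamma(s,t)=\min\Big\{1,\frac{|a|^2}{(1+M)W}\Big\}.$$

Then $Q\ge2$. If $\epsilon_0=\sqrt{2\pi}\,n_p/m$ with $1\le n_p\le m$, then $Q\le2m+536$.

A rule *ascends sufficiently*, with deterministic weights $\eta_k\in(0,1]$, if every row gains at least $\eta_k\Gamma(s,t)$ at step $k$. No analyticity or bound on memory is assumed.

The usual safeguards ensure this property. We have $|h_t'|\le1$, $0\le h_t''\le1/h_t$, $|h_t'''|\le3/\epsilon^2$ and $|\varphi(x)|\le2h_t((1-\sigma)x)+|t|+1$. By direct differentiation, both $|a|$ and the Hessian of the gain on $|\alpha|\le\frac12$ are at most $C_1(1+M)W$, with $C_1$ absolute. Hence a gradient step gains at least $\tau|a|^2/2$ whenever

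$$\tau\le\tau_*=\frac1{2C_1(1+M)W}.$$

Thus (2.2), with any step sizes $\Delta t_k\le\delta$, ascends sufficiently if $\tau$ is halved until the gain reaches $\tau|a|^2/2$. The weights are $\eta_k=c\,\Delta t_k/(1+\delta)$. Without this safeguard, (2.2) can overshoot at distant knots. The rule $\tau=\tau_*$ ascends sufficiently and is also admissible, so all our theorems apply to it.

**Theorem 6.1.** *There is an absolute constant $C_0$ with the following property. For every sample, in every dimension, and every sufficiently ascending rule,*

$$\mathbb P\big(L_k\ge L_0+\tfrac12\Theta_k\big)\ge1-e^{-\Theta_k/8},\qquad \Theta_k=n\,Q^{-C_0}\sum_{j\le k}\eta_j .$$

*If $\sum\eta_j=\infty$, then $\max_j\tilde\rho_k(x^j)\ge e^{L_k}\to\infty$ almost surely.*

The theorem follows from a bound valid for all configurations.

**Proposition 6.2.** *For every row $s\in\mathbb R^m$ and a standard normal knot $t$, one has $\mathbb E\,\Gamma(s,t)\ge Q^{-C_0}$.*

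Indeed, $e^{-v}\le1-\frac58v$ on $[0,1]$. Conditioning successively on each knot gives $\mathbb E\,e^{-(L_k-L_0)}\le e^{-5\Theta_k/8}$. Markov's inequality yields the first assertion of the theorem, and the monotonicity of $L_k$ yields the second.

A power of $m$ cannot be avoided in the proposition. For independent standard normal $s_j$, the vector $a$ has mean zero and mean square at most $CW/m$. Some row therefore has $\mathbb E\,\Gamma\le C/m$.

**6.2. Proof of Proposition 6.2.** Let $\Lambda=Q^A$, where $A$ is a large absolute constant, and let $I=\{t:t^2+\epsilon(t)^2\le\Lambda^2\}$. This interval contains $[-1,1]$. On it, $W\le2\Lambda^2$, and the normal density $\epsilon_0/(\sqrt{2\pi}\,\epsilon(t))$ is at least $\Lambda^{-2}$.

The conclusion is immediate if $M\ge2$, since then $|a|^2/(1+M)\ge\frac13$. It is also immediate if $M<2$ and $|\ell(1)|$ or $|\ell(x)|$ exceeds $\Lambda^{-2}$.

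For $M<2$ we have $|\nabla b|\le1/y+\sqrt2\le2Q$ on $\partial\Omega$. Also $|\epsilon'|\le\Lambda^2/2$ on $I$, so $\ell(h_t)$ is $\Lambda^3$-Lipschitz on $I$. If its modulus exceeds $\Lambda^{-1}$ somewhere in $I$, it exceeds $1/(2\Lambda)$ on a subinterval of length $\Lambda^{-4}/2$. In that case $\mathbb E\,\Gamma\ge\Lambda^{-10}/48$.

It remains to exclude the case

$$M<2,\qquad|\ell(1)|,\,|\ell(x)|\le\Lambda^{-2},\qquad\sup_{t\in I}|\ell(h_t)|\le\Lambda^{-1}.\tag{6.1}$$

*From the boundary to the axis.* Under (6.1), $|s_j|\le\sqrt{2m}\le Q$. The function $b-\ell(1)R$ solves (2.3). By (2.4), its modulus is at most $5Q/\Lambda$ where $R\ge\Lambda$. By (6.1), it is at most $2/\Lambda$ on the part of $\partial\Omega$ where $R\le\Lambda$. The maximum principle bounds it by $5Q/\Lambda$ throughout $\Omega$.

For $y\ge y_1=2\epsilon_0+2$, the unit disc about $(0,y)$ lies in $\Omega\cap\{y\ge1\}$. Since $R_t(0,y)=0$, the interior gradient estimate for (2.3) gives $|b_t(0,y)|\le CQ/\Lambda$. Now $-b_t(0,y)=\chi(y^2)$, where

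$$\chi(u)=\ell\Big(\frac x{\sqrt{u+x^2}}\Big)=\frac1m\sum_j\Big(\frac u{(u+s_j^2)^{3/2}}-\frac{s_j^2}{(u+s_j^2)^{1/2}}\Big).$$

So $|\chi(u)|\le CQ/\Lambda$ for real $u\ge u_1=y_1^2$.

*From the axis to moments.* In the sector $|\arg(u-u_1)|\le7\pi/8$ we have $|u+s_j^2|\ge c\max(1,|u|)$. Hence $\chi$ is holomorphic there, and $|\chi|\le C$. Let $\mathcal C$ consist of the two rays $\arg(u-u_1)=\pm3\pi/4$, oriented upward. The three-lines theorem, in the variable $\log(u-u_1)$, gives $|\chi|\le C(Q/\Lambda)^{1/7}$ on $\mathcal C$.

For complex $\lambda$ with $|\lambda-\frac12|\le\frac14$, Hankel's formula gives

$$\ell\big(xe^{-\lambda x^2}\big)=\frac{\sqrt{\pi\lambda}}{2\pi i}\int_{\mathcal C}e^{\lambda u}\chi(u)\,du .$$

Here $|\arg\lambda|\le\pi/6$, so $|e^{\lambda u}|\le e^{3u_1/4}e^{-c|u-u_1|}$ on $\mathcal C$. Moreover $e^{3u_1/4}\le e^6Q^6$. The left side therefore has modulus at most $\kappa=CQ^{7-A/7}$.

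By Cauchy's estimates at $\lambda=\frac12$, $|\ell(x^{2k+1}e^{-x^2/2})|\le4^kk!\,\kappa$ for all $k\ge0$. In terms of $w_k=\frac1m\sum_js_j^{2k}e^{-s_j^2/2}$, this reads

$$|(2k+1)w_k-2w_{k+1}|\le4^kk!\,\kappa.\tag{6.2}$$

*Equal weights.* Let $g_k=k!\binom{2k}k4^{-k}$. Then $2g_{k+1}=(2k+1)g_k$ and $k!/(2k+1)\le g_k\le k!$. By (6.2),

$$\Big|\frac{w_{k+1}}{g_{k+1}}-\frac{w_k}{g_k}\Big|\le4^k\kappa .$$

Jensen's inequality gives $e^{-1}\le w_0\le1$. Take $K=\lceil200\log Q\rceil\ge139$, and fix $A$ so large that $4^{3K}\kappa\le\frac1{10}$ for all $Q\ge2$. Then

$$\tfrac14\,g_k\le w_k\le2g_k\qquad(0\le k\le3K).\tag{6.3}$$

The lower bound at $k=K$ forces some particle into the tail. For some $v=s_j^2$,

$$v^Ke^{-v/2}\ge\frac{(K/e)^K}{8K+4},\qquad\text{and so}\qquad\frac vK\,e^{1-v/(2K)}\ge0.9 .$$

This implies $0.4K\le v\le6K$.

A particle of weight $1/m$ at that position is too heavy. Put $k=\lfloor v/2\rfloor$, so that $K/5-1\le k\le3K$. The upper bound in (6.3), together with $k!\le e\sqrt k\,(k/e)^k$, gives

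$$\frac1m(2k)^ke^{-k-1}\le w_k\le2e\sqrt k\,(k/e)^k .$$

Since $\sqrt k\le2^{k/2}$, we get $2^{k/2}\le2e^2m\le15Q$. But $k\ge40\log Q-1$, so $2^{k/2}\ge Q^{13}/\sqrt2>15Q$. This contradiction excludes (6.1). ∎

## 7. Concluding remarks

Smoothness of the individual maps does not regularize their composition. Within the class of finite-memory schemes, no change of mollifier, objective or step rule prevents collapse. A scheme that avoids it must leave this class, for instance by stopping, by letting its nonlinear steps die out, or by keeping a growing record of the map. For sufficiently ascending rules with the original mollifier, shrinking the steps does not keep the estimate bounded as long as $\sum\eta_k=\infty$. None of this limits the accuracy of a run stopped at a suitable time, such as those reported in [1].

Several questions remain open. Theorem 4.1 gives convergence in probability without a rate. Theorem 5.1 does not locate the atoms. The exponent $C_0$ produced by our proof is large, and we do not know its optimal value.
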